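# Stabilization Limits of Tunable Event-Triggered Control with Lossy or Missing Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear Gaussian control loops that share a collision channel. Each scheduler may react to the noise of its own loop, but not to the control inputs. It must also be *tunable*: given its past attempts and acknowledgments, it transmits with a fixed probability $p$. Let $q\in(0,1)$ be the probability that the channel is free. Both purely stochastic transmission and the event-triggered policy of Balaghiinaloo et al. lose mean square stability once the spectral radius of the plant exceeds $(1-pq)^{-1/2}$. We study how far this limit can be raised when each acknowledgment reaches the scheduler with probability $\alpha\in[0,1]$. We prove a necessary condition and a sufficient condition for stabilizability. They coincide, apart from the boundary case, when the eigenvalues at or beyond that limit have a common modulus. The resulting threshold is explicit and strictly exceeds $(1-pq)^{-1/2}$, even without acknowledgments. In contrast, for every $\alpha<1$, no tunable scheduler can go beyond $(1-pq)^{-1/2}$ with the usual linear remote estimator.

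## I. Introduction

When control loops contend for one channel, event triggering couples them, because the traffic that one loop meets depends on the disturbances of the others. Balaghiinaloo, Antunes, Mamduhi and Hirche [1] remove this coupling with tunable schedulers, which react to the plant but look like coin flips to the network. They construct a combined event-triggered control (CETC) policy with a lower quadratic cost than purely stochastic transmission (PST). Its optimal remote estimator is linear, and its stability guarantee is that of PST:

$$(1-pq)\varrho^2<1,\tag{1}$$

where $\varrho$ is the spectral radius of the plant. The admissible class of [1], read literally, excludes acknowledgments from the triggering decision, whereas CETC uses error-free ones. We ask how far (1) can be improved in these two cases and in all cases between them.

*Contributions:* We first show that any positive rate of acknowledgment loss confines the linear estimator to $(1-pq)\varrho^2\le1$, whichever tunable scheduler is used. We then construct a tunable scheduler and a nonlinear estimator that pass this barrier, even with no acknowledgments. Finally, we prove a lower bound for all tunable schedulers and all controllers. If the eigenvalues violating (1) have a common modulus, the construction and the bound meet at an explicit critical radius. This covers a dominant real mode or complex pair, together with any number of modes that satisfy (1).

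*Related work:* The stochastic thresholds used in [1] come from [2], [3]. Xu, Mo and Xie [4] derive the optimal estimator for such thresholds under packet drops. Ramesh, Sandberg and Johansson [5] give sufficient stability conditions for schedulers with prescribed event probabilities, assuming reliable acknowledgments and a decoupling approximation. These works analyze particular triggering rules. Condition (1) is the classical one for state-independent losses [6].

When packets are priced and the law of the attempts is unconstrained, symmetric triggers and linear estimators are jointly optimal for scalar Gaussian plants [7]. Soleymani, Assaad and Baras [8] report the same structure with unreliable or absent acknowledgments. Molin and Hirche [9] show that nonlinear estimation can help for bimodal noise. Here the noise is Gaussian, and the linear estimator can nevertheless turn a finite cost into an infinite one.

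Our lower bound builds on the volume argument of data-rate theorems [10]. Sahai and Mitter [11] relate moment stability to error exponents, and use lattice quantizers for observers that do not see the channel output. Stabilization through timing is studied in [12]. The generator in Section V adapts the idea of a betting supermartingale [13]. At the endpoint $\alpha=1$, our threshold has the form of Arıkan's guessing exponent [14].

*Organization:* Section II states the problem and Section III decouples the loops. Section IV treats the linear estimator. Section V introduces the proposed policy, and Section VI gives the main results. Sections VII and VIII contain an example and conclusions. Proofs are in the Appendix.

*Notation:* $\mathsf B(p)$ is the Bernoulli law. For a binary word $\beta$, $|\beta|$ is its number of ones. Eigenvalues are counted with algebraic multiplicity. The letter $c$ denotes positive constants that do not depend on time and may change from line to line.

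## II. Problem setting

There are at least two loops, with mutually independent random variables. Omitting the loop index, each obeys

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k .$$

The noises are independent, white, centered and Gaussian, with covariances $W,V\succ0$. The cost is

$$J=\limsup_{T\to\infty}\frac1T\,\mathsf E\sum_{k<T}\big(x_k^\top Qx_k+u_k^\top Ru_k\big).$$

As in [1], $R\succ0$, $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable. Let $K$ be the optimal LQ gain, so that $A+BK$ is Schur stable.

### A. The shared network

In slot $k\ge1$, let $\delta_k=1$ if the loop attempts to transmit, and let $\rho_k=1$ if no other loop does. A success occurs when $\sigma_k=\delta_k\rho_k=1$. The scheduler then observes the acknowledgment $a_k=\sigma_k\eta_k$, where the $\eta_k\sim\mathsf B(\alpha)$ are independent coins. It cannot tell a collision from a lost acknowledgment. We write

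$$b=1-\alpha q,\qquad z=\frac{1-q}{b},$$

with $q$ defined in Section II-C. Thus $b$ is the probability that an attempt goes unacknowledged, and $z$ is the probability that an unacknowledged attempt collided.

### B. Information structure

As in [1], the sensor runs the stationary Kalman filter with the applied inputs:

$$\hat x_k=A\hat x_{k-1}+Bu_{k-1}+\nu_k,\qquad \hat x_0=0 .$$

Its error has covariance $\Theta$, and $x_0\sim\mathsf N(0,\Theta)$. The $\nu_k$ are i.i.d. centered Gaussian vectors with covariance $A\Theta A^\top-\Theta+W$, and they do not depend on the inputs.

A packet contains $\hat x_k$. A controller is any causal, possibly randomized, function of the $\sigma_k$ and the delivered packets.

### C. Tunable schedulers

The *primitive variables* of a loop are $x_0$, its noises and its private random seeds.

**Definition 1.** Fix $p\in(0,1)$. A scheduler belongs to $\mathcal S_\alpha$ if $\delta_k$ is a function of $x_0$, $w_{0:k-1}$, $v_{1:k}$, its seed and $a_{1:k-1}$, and

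$$\Pr(\delta_k=1\mid\delta_{1:k-1},a_{1:k-1})=p\quad\text{for all }k .$$

The class $\mathcal S_0$ is that of Definitions 1 and 2 in [1], with a constant probability. The CETC scheduler belongs to $\mathcal S_1$. As in [1], a decision may not depend on the inputs, so it may not use them to reconstruct missing acknowledgments.

We assume that every loop $i$ uses such a scheduler, with its own $p^i$ and $\alpha^i$. We put $q^i=\prod_{j\ne i}(1-p^j)\in(0,1)$.

### D. Problem statement

A loop is *mean square stable* (MSS) if $\sup_k\mathsf E|x_k|^2<\infty$. It is *stabilizable in $\mathcal S_\alpha$* if some scheduler in $\mathcal S_\alpha$ and some controller make it MSS. The problem is to determine which plants are stabilizable.

Observability of $(A,Q^{1/2})$ and $R\succ0$ show that $J<\infty$ implies $\mathsf E|x_k|^2=O(k)$. Hence exponential growth of $\max_{s\le k}\mathsf E|x_s|^2$ also gives $J=\infty$.

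## III. Decoupling of the loops

Let $\omega_k$ be the decision that a scheduler would take in slot $k$ if it never received an acknowledgment. This is a function of its primitive variables. Put $S_k=\omega_1+\dots+\omega_k$.

**Lemma 1.** Membership in $\mathcal S_\alpha$ may be checked with an independent i.i.d. $\mathsf B(q)$ sequence in place of $\rho$. If all schedulers are tunable, then in each loop:

1. the pairs $(\rho_k,\eta_k)$ are i.i.d. with law $\mathsf B(q)\otimes\mathsf B(\alpha)$, independent of the loop's primitive variables;
2. the triples $(\delta_k,\rho_k,\eta_k)$ are i.i.d. with independent components;
3. the $\omega_k$ are i.i.d. $\mathsf B(p)$.

We can therefore study one loop at a time, and all loops can use the resulting designs simultaneously.

## IV. Limits of the linear estimator

Both policies of [1] use $u_k=K\bar x_k$, where $\bar x_0=0$ and

$$\bar x_k=\begin{cases}\hat x_k,&\sigma_k=1,\\ A\bar x_{k-1}+Bu_{k-1},&\sigma_k=0.\end{cases}\tag{2}$$

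Neither is MSS when $(1-pq)\varrho^2>1$, even with perfect acknowledgments. Indeed, after a collision both follow PST until the next success. The event that slot 1 collides and no success follows up to slot $k$ is thus independent of $w_1$, and the inputs are deterministic on it. Hence

$$\mathsf E|x_k|^2\ge p(1-q)(1-pq)^{k-1}\operatorname{tr}\big(A^{k-2}W(A^{k-2})^\top\big).$$

If acknowledgments can be lost, no choice of scheduler repairs this.

**Theorem 1.** Let $\alpha<1$ and $(1-pq)\varrho^2>1$. For every scheduler in $\mathcal S_\alpha$,

$$\liminf_{k\to\infty}\frac1k\ln\mathsf E|\hat x_k-\bar x_k|^2\ge\ln\big((1-pq)\varrho^2\big).$$

Consequently, the loop with $u_k=K\bar x_k$ is not MSS and has $J=\infty$.

The reason is that the scheduler does not know which packet arrived last. Under (2), different packets give different predictions, and these are almost never all accurate. The next policy lets many packets give the same prediction.

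## V. Proposed scheduling policy using nested grids

For $\mu>1$ and $H>0$, define

$$\Lambda_\mu(\gamma,\theta)=2\theta\ln\mu+\ln\big(1-p+p\,b^\gamma z^\theta\big),$$

$$\Psi_\alpha(\mu,H)=\min_{0\le\theta\le\gamma\le1}\max\big\{\Lambda_\mu(\gamma,\gamma),\ \Lambda_\mu(\gamma,\theta)+(1-\gamma)H\big\}.\tag{3}$$

Call an eigenvalue $\lambda$ of $A$ *fast* if $(1-pq)|\lambda|^2\ge1$. If there is none, PST is stabilizing. Otherwise let $h$ be the sum of $\ln|\lambda|$ over the fast eigenvalues.

In this section we assume $\Psi_\alpha(\varrho,h)<0$. By continuity, we can fix $\varrho_1>\varrho$, $h_1>h$ and $0<\theta\le\gamma<1$ such that

$$\Lambda_{\varrho_1}(\gamma,\gamma)<0,\qquad \Lambda_{\varrho_1}(\gamma,\theta)+(1-\gamma)h_1<0.\tag{4}$$

### A. Nested grids

Split the state space into the invariant subspaces of the fast eigenvalues and of the remaining ones. Let $M$ be the restriction of $A$ to the first, in Euclidean coordinates with $\|M^{-1}\|<1$. With $\nu^f_k$ the fast component of $\nu_k$, put

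$$X_k=MX_{k-1}+\nu_k^f,\qquad X_0=0 .$$

The controller recovers $X_s$ from a packet $\hat x_s$ by subtracting the effect of its own inputs.

Divide time into blocks of $N$ slots, and put $\Delta=N^{1/3}$. Let $\Gamma_0$ be a maximal $\Delta$-separated set containing $0$. Let $\Gamma_k$ be a maximal $\Delta$-separated set containing $M\Gamma_{k-1}$; it exists because $M$ expands distances. Let $Z_k$ be the point of $\Gamma_k$ nearest to $X_k$, with a fixed rule for ties. By maximality, $|X_k-Z_k|\le\Delta$.

Define the *jumps* $\Xi_k=Z_k-MZ_{k-1}$. All packets from an interval without jumps give the same prediction $M^{k-s}Z_s$.

**Lemma 2.** Let $N$ be large enough and put $\pi=e^{-Nh_1}$. From $X$ and private coins, the scheduler can produce i.i.d. variables $\chi_j\sim\mathsf B(\pi)$, with $\chi_j$ available before block $j$, such that block $j$ has no nonzero jump whenever $\chi_{j+1}=\chi_{j+2}=1$.

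### B. Generating the attempts

The attempts in block $j$ form a word $\beta_j\in\{0,1\}^N$. These words must be i.i.d. with law $\mathsf B(p)^{\otimes N}$, yet long sparse stretches should seldom follow a zero of $\chi$. Put

$$g(\beta)=2N\ln\varrho_1+|\beta|\ln z .$$

For $\beta\sim\mathsf B(p)^{\otimes N}$, (4) gives

$$m_\gamma:=\mathsf E\big[b^{\gamma|\beta|}e^{\gamma g(\beta)}\big]<1,\qquad m_\theta:=\mathsf E\big[b^{\gamma|\beta|}e^{\theta g(\beta)}\big]<\pi^{1-\gamma}.\tag{5}$$

Choose $\epsilon\in(0,1)$ with $m_\theta+\epsilon/(1-\epsilon)\le\pi^{1-\gamma}$, and let

$$f(\ell)=(1-\epsilon)e^{\theta\ell}+\epsilon e^{\gamma\ell}.$$

The generator stores a number $Y_j$ and a step function $G_j:\mathbb R\to(0,1]$, starting from $Y_0=-\infty$ and $G_0\equiv1$. For a function $G$ and a word $\beta$, put

$$G'(\ell)=G(\ell)\big(\pi^{\mathbf 1\{\ell<0\}}b^{|\beta|}\big)^\gamma,$$

$$G^\beta(\ell+g(\beta))=\begin{cases}1,&\ell\ge0\text{ and }G(\ell)=1,\\ 1,&G'(\ell)f(\ell+g(\beta))\ge1,\\ G'(\ell),&\text{otherwise.}\end{cases}\tag{6}$$

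Let $F[G]$ equal $Gf$ where $G<1$, and $1$ elsewhere. The function $F[G_j]$ will be the distribution function of $Y_j$ given $\beta_{1:j}$. Step $j$ is as follows, with all laws conditional on $\beta_{1:j-1}$.

1. Put $T=Y_{j-1}$ if $\chi_j=1$, and $T=\max\{Y_{j-1},0\}$ otherwise.
2. Consider the law of a pair $(\beta,T')$ with $\beta\sim\mathsf B(p)^{\otimes N}$ and $\Pr(T'\le\ell\mid\beta)=F[G_{j-1}^\beta](\ell+g(\beta))$. Draw $T'$ from $T$ by quantile coupling, randomized at atoms. Then draw $\beta_j$ from the law of $\beta$ given $T'$.
3. Put $Y_j=T'+g(\beta_j)$ and $G_j=G_{j-1}^{\beta_j}$.

**Lemma 3.** The generator is well defined, and its words are i.i.d. with law $\mathsf B(p)^{\otimes N}$. If $i\le j$ and $\chi_i=0$, then $Y_j\ge g(\beta_i)+\dots+g(\beta_j)$. Moreover, for a constant $c$ independent of $j$ and $\ell\in\mathbb R$,

$$\mathsf E\big[b^{|\beta_1|+\dots+|\beta_j|}\mathbf 1\{Y_j>\ell\}\big]\le ce^{-\ell}.\tag{7}$$

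**Definition 2 (Grid policy).** The scheduler transmits according to the generated words. After each block containing an acknowledgment, it restarts the generator with fresh coins. The grids and the sequence $\chi$ are never restarted.

Let $s$ be the last success up to time $k$, or $0$ if there is none. The controller estimates $X_k$ by $M^{k-s}Z_s$ and adds the known effect of its inputs. It estimates the remaining component by (2). It applies $K$ to the resulting state estimate.

## VI. Main results

**Theorem 2.** Suppose that $A$ has a fast eigenvalue and $\Psi_\alpha(\varrho,h)<0$. Then the scheduler of the grid policy belongs to $\mathcal S_\alpha$, the loop is MSS, and $J<\infty$.

**Theorem 3.** Let $\mu>1$ be the modulus of an eigenvalue of $A$, and let $h_\mu=\sum_{|\lambda|\ge\mu}\ln|\lambda|$. If $\Psi_\alpha(\mu,h_\mu)>0$, then $\mathsf E|x_k|^2$ grows at least exponentially for every scheduler in $\mathcal S_\alpha$ and every controller. This remains true if each packet carries all past data of the sensor.

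When the fast eigenvalues have a common modulus, $h=h_\varrho$ and the two theorems meet.

**Corollary 1.** Suppose that $A$ has $d\ge1$ fast eigenvalues, all of modulus $\varrho$. Define $\varrho_\alpha^*$ by

$$\ln\varrho_\alpha^*=\sup_{\substack{0\le\theta\le\gamma\le1\\ \gamma>0}}\min\left\{\frac{-\ln(1-p+p(1-q)^\gamma)}{2\gamma},\ \frac{-\ln(1-p+pb^\gamma z^\theta)}{2\theta+(1-\gamma)d}\right\},\tag{8}$$

where a zero denominator gives $+\infty$. The loop is stabilizable in $\mathcal S_\alpha$ if $\varrho<\varrho_\alpha^*$, and it is not if $\varrho>\varrho_\alpha^*$. Moreover:

1. The threshold $\varrho_\alpha^*$ is continuous and nondecreasing in $\alpha$, and $\varrho_0^*>(1-pq)^{-1/2}$.
2. For $\alpha=0$, put $\Lambda(\theta)=2\theta\ln\varrho+\ln(1-p+p(1-q)^\theta)$. Let $\kappa$ be its largest zero in $[0,1]$, and let $I=-\min_{[0,1]}\Lambda$. The loop is stabilizable if
$$\kappa+\frac{I}{d\ln\varrho}>1,$$
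and it is not if the left side is below $1$.
3. For $\alpha=1$, $\ \varrho_1^*=\big(1-p+p(1-q)^{d/(d+2)}\big)^{-(d+2)/(2d)}$.

**Remark 1.** For these plants, take $\alpha<1$ and $(1-pq)^{-1/2}<\varrho<\varrho_\alpha^*$. The grid policy has finite cost, while every scheduler in $\mathcal S_\alpha$ has infinite cost with $u_k=K\bar x_k$. Thus the optimality of the linear estimator, proved in [1] for CETC, cannot hold for any stabilizing scheduler in this range.

## VII. Numerical example

The table lists critical spectral radii for one fast eigenvalue, evaluated from (1) and Corollary 1.

| $(p,q)$ | PST and CETC | Best in $\mathcal S_0$ | Best in $\mathcal S_1$ |
|---|---|---|---|
| $(0.5,\,0.5)$ | 1.155 | 1.157 | 1.177 |
| $(0.5,\,0.9)$ | 1.348 | 1.417 | 1.596 |
| $(0.9,\,0.99)$ | 3.03 | 3.89 | 6.28 |

For a direct check, take the scalar plant $A=1.4$ with $p=0.5$, $q=0.9$ and $\alpha=0$. Here $(1-pq)A^2=1.078$, so CETC is unstable even with perfect acknowledgments. At $(\gamma,\theta)=(0.8,0.4)$, the exponentials of the two terms in (3) are approximately $0.992$ and $0.979$. The grid policy therefore stabilizes this plant with the same traffic law and without acknowledgments.

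## VIII. Conclusion

For constant triggering probabilities and fast modes of a common modulus, we have determined the stabilization threshold of tunable schedulers at every acknowledgment reliability. It always exceeds that of [1]. Under acknowledgment loss, the linear estimator (2) cannot go beyond the threshold of [1].

The case $\varrho=\varrho_\alpha^*$ remains open, and Theorems 2 and 3 may leave a gap when the fast moduli differ. The grid policy establishes attainability; we have not optimized its cost or its memory.

## Appendix

### A. Proof of Lemma 1

Fix a history, of positive probability, of all attempts and coins $\eta$ before slot $k$. It determines the acknowledgments of every loop. Let $\mathcal E^i$ be the event that scheduler $i$, fed these acknowledgments, produces its attempts in this history. The history occurs exactly when the coins take the given values and every $\mathcal E^i$ occurs.

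Each $\mathcal E^i$ involves only the primitive variables of loop $i$. Given the history, the primitive variables of different loops are therefore independent, with laws $\Pr(\cdot\mid\mathcal E^i)$. The law for loop $i$ depends only on its own attempts and acknowledgments. The same holds against an i.i.d. channel, which gives positive probability to every feasible local history. This proves the first claim.

If all schedulers are tunable, the next attempts are conditionally independent with laws $\mathsf B(p^i)$. This gives item 2. The variable $\rho_k^i$ involves only the other loops, so it remains $\mathsf B(q^i)$ when we also condition on all primitive variables of loop $i$. This gives item 1.

Finally, for $\beta\in\{0,1\}^k$, compute $\Pr(\delta_{1:k}=\beta,\ a_{1:k}=0)$ in two ways. Item 1 gives $\Pr(\omega_{1:k}=\beta)b^{|\beta|}$, and item 2 gives $p^{|\beta|}(1-p)^{k-|\beta|}b^{|\beta|}$. Item 3 follows. ∎

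### B. Proof of Theorem 1

Take a unit vector $l$ with $l^*A=\lambda l^*$ and $|\lambda|=\varrho$. The variables $l^*\nu_t$ are i.i.d. Gaussian, possibly complex, with second moment $(\varrho^2-1)l^*\Theta l+l^*Wl>0$. Hence $\Pr(|l^*\nu_t|\le\varepsilon)\le c\varepsilon$.

Fix a large $k$ and put $U_s=\sum_{t=s+1}^k\lambda^{s-t}l^*\nu_t$. If the last success is at $s$, then $l^*(\hat x_k-\bar x_k)=\lambda^{k-s}U_s$. Let $L=\lceil k^{2/3}\rceil$ and $\varepsilon=e^{-L}$, and define

$$\mathcal E=\{\omega_1=\dots=\omega_L=1\},\qquad \mathcal E'=\{|U_s|\le\varepsilon\text{ for }1\le s\le L\}.$$

Since $\lambda U_{s-1}-U_s=l^*\nu_s$, we have $\Pr(\mathcal E')\le(c\varepsilon)^{L-1}$. This is superexponentially small in $k$.

Condition on the primitive variables. On $\mathcal E$, any given $s\le L$ is the only success up to $k$, and is unacknowledged, with probability $q(1-\alpha)(1-q)^{S_k-1}$. Outside $\mathcal E'$, some such $s$ has $|U_s|>\varepsilon$. Therefore

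$$\mathsf E|\hat x_k-\bar x_k|^2\ge q(1-\alpha)\varepsilon^2\varrho^{2(k-L)}\Big(\mathsf E\big[\mathbf 1_{\mathcal E}(1-q)^{S_k}\big]-\Pr(\mathcal E')\Big).$$

By Lemma 1, the expectation on the right equals $(p(1-q))^L(1-pq)^{k-L}$. This proves the growth rate.

If $u_k=K\bar x_k$, then $|\bar x_k|\le\sum_{s\le k}\|(A+BK)^{k-s}\|\,|\hat x_s|$. Minkowski's inequality gives

$$\mathsf E|\hat x_k-\bar x_k|^2\le c\Big(1+\max_{s\le k}\mathsf E|x_s|^2\Big),$$

so the maximum grows exponentially. ∎

### C. Proof of Lemma 2

Consider the block that follows time $t_0$. For $0\le t\le N$, put $o_t=X_{t_0+t}-M^tZ_{t_0}$, so that $|o_0|\le\Delta$. Call the block *good* if $|o_N|\le1$ and, in case $|o_0|\le1$, also $|o_t|<\Delta/2$ for all $t$.

Whenever $|o_t|<\Delta/2$, separation gives $Z_{t_0+t}=M^tZ_{t_0}$. So, for $\Delta>2$, a good block leaves the next block with $|o_0|\le1$. A good block with $|o_0|\le1$ has no nonzero jump. The first block has $o_0=0$.

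We now bound the probability that a block is good, given the past. Write $o_N=M^N(o_0+U)$ with $U=\sum_{i=1}^NM^{-i}\nu^f_{t_0+i}$. Let $\Theta_f$ and $W_f\succ0$ be the fast blocks of $\Theta$ and $W$. The covariance of $U$ telescopes to

$$\Theta_f-M^{-N}\Theta_f(M^{-N})^\top+\sum_{i=1}^NM^{-i}W_f(M^{-i})^\top,$$

which has a positive definite limit. The condition $|o_N|\le1$ restricts $U$ to a set of volume $ce^{-Nh}$ inside the ball of radius $\Delta+1$. It thus has probability at least $e^{-Nh-O(N^{2/3})}$.

If $|o_0|\le1$, then $|U|\le2$ on this set. Given such a value of $U$, each $\nu^f_{t_0+i}$ is Gaussian with mean and covariance bounded uniformly in $i$ and $N$. For large $N$, a union bound shows that all their norms are at most $N^{1/4}$ with conditional probability at least $1/2$. In that case

$$|o_t|=\Big|M^{t-N}o_N-\sum_{i=t+1}^NM^{t-i}\nu^f_{t_0+i}\Big|\le1+cN^{1/4}<\Delta/2 .$$

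For large $N$, the conditional probability of a good block is therefore a function $\phi(o_0)\ge\pi$. Set $\chi_{j+2}=1$ if block $j$ is good and a fresh coin of probability $\pi/\phi(o_0)$ succeeds, and $\chi_{j+2}=0$ otherwise. Take $\chi_1,\chi_2$ to be independent $\mathsf B(\pi)$ coins. Each $\chi_j$ has conditional mean $\pi$ given its predecessors. ∎

### D. Proof of Lemma 3

*The coupling.* We claim that $G_j$ is a nondecreasing, right-continuous step function, equal to $1$ for large $\ell$, with $G_jf<1$ wherever $G_j<1$. This follows by induction, because $G'$ is nondecreasing and each of the first two cases in (6) holds on a closed upper half-line. Hence $F[G_j]$ is a distribution function on $[-\infty,\infty)$.

By (5) and the choice of $\epsilon$,

$$\mathsf E_\beta\big[b^{\gamma|\beta|}f(\ell+g(\beta))\big]=(1-\epsilon)m_\theta e^{\theta\ell}+\epsilon m_\gamma e^{\gamma\ell}\le\pi^{(1-\gamma)\mathbf 1\{\ell<0\}}f(\ell).\tag{9}$$

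For $G=G_{j-1}$, this implies

$$\mathsf E_\beta\,F[G^\beta](\ell+g(\beta))\le\pi^{\mathbf 1\{\ell<0\}}F[G](\ell).\tag{10}$$

Indeed, if $\ell\ge0$ and $G(\ell)=1$, both sides equal $1$. Otherwise $G'(\ell)<1$, and

$$F[G^\beta](\ell+g(\beta))=\min\{1,G'(\ell)f(\ell+g(\beta))\}.$$

By (9), the mean is at most $\pi^{\mathbf 1\{\ell<0\}}G(\ell)f(\ell)$. This gives (10), since either $G(\ell)<1$, or else $\ell<0$ and $f(\ell)\le1$.

Suppose that $Y_{j-1}$ has distribution function $F[G_{j-1}]$ given $\beta_{1:j-1}$, as holds for $j=1$. The variable $\chi_j$ is independent of $(Y_{j-1},\beta_{1:j-1})$. So the right side of (10) is the distribution function of $T$, and the left side is that of $T'$. The quantile coupling therefore gives $T'\ge T$.

The pair $(\beta_j,T')$ has the law prescribed in step 2. Thus $\beta_j$ has law $\mathsf B(p)^{\otimes N}$ given its predecessors, and $Y_j$ has conditional distribution function $F[G_j]$. This closes the induction. Iterating $T'\ge T$ gives the stated lower bound on $Y_j$.

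*The tail bound.* Fix $j$ and $\ell$. Define a backward walk by $\ell_j=\ell$ and $\ell_{i-1}=\ell_i-g(\beta_i)$. Put

$$S=\sum_{i\le j}|\beta_i|,\qquad L=\#\{0\le i<j:\ell_i<0\}.$$

By (6), $G_j(\ell)\ge(\pi^Lb^S)^\gamma$, and $G_j(\ell)=1$ if $L=0$.

Almost surely, $Y_j>\ell$ requires $G_j(\ell)<1$. Then $L\ge1$ and $G_j(\ell)f(\ell)<1$. Since $f(\ell)\ge\epsilon e^{\gamma\ell}$, we get $\pi^Lb^S\le ce^{-\ell}$. Consequently,

$$b^S\mathbf 1\{Y_j>\ell\}\le ce^{-(1-\gamma)\ell}\;b^{\gamma S}\pi^{-(1-\gamma)L}\mathbf 1\{L\ge1\}.\tag{11}$$

Let $\psi(t)=\min\{e^{-\theta t},e^{-\gamma t}\}$ and $m=\max\{m_\gamma,m_\theta\pi^{\gamma-1}\}<1$. Bounding $\psi$ by its first term when $t<0$, and by its second when $t\ge0$, gives

$$\mathsf E_\beta\big[b^{\gamma|\beta|}\psi(t-g(\beta))\big]\le m\,\pi^{(1-\gamma)\mathbf 1\{t<0\}}\psi(t).$$

The words are i.i.d., so this can be iterated along the backward walk:

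$$\mathsf E\Big[\psi(\ell_i)\prod_{t=i+1}^jb^{\gamma|\beta_t|}\pi^{-(1-\gamma)\mathbf 1\{\ell_t<0\}}\Big]\le m^{j-i}\psi(\ell).\tag{12}$$

If $L\ge1$, let $i$ be the least index with $\ell_i<0$. Then $\psi(\ell_i)\ge1$, so $b^{\gamma S}\pi^{-(1-\gamma)L}$ is at most $\pi^{\gamma-1}$ times the integrand in (12). Summing (12) over $i$ gives

$$\mathsf E\big[b^{\gamma S}\pi^{-(1-\gamma)L}\mathbf 1\{L\ge1\}\big]\le c\,\psi(\ell)\le ce^{-\gamma\ell}.$$

Together with (11), this proves (7). ∎

### E. Proof of Theorem 2

By Lemma 1, we may use an independent i.i.d. channel. A generator started after block $j_0$ uses only $\chi_{j_0+1},\chi_{j_0+2},\dots$ and fresh coins. Its words are therefore i.i.d., independent of the channel and of the earlier words. Given the channel, restarts are stopping times of the words. Hence the actual attempts are i.i.d. $\mathsf B(p)$ and independent of the channel, and the scheduler belongs to $\mathcal S_\alpha$.

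Choose $\tau\in(0,1)$ with $\varrho_2:=\varrho_1^\tau>\varrho$. Consider a generator run for $t$ blocks without restarting, with $S$ attempts in total. The left side of (7) is also at most $\mathsf Eb^S=(1-\alpha pq)^{Nt}$. Integrating the smaller of the two bounds against $\tau e^{\tau\ell}\,d\ell$ gives

$$\mathsf E\big[b^Se^{\tau Y_t}\big]\le c(1-\alpha pq)^{(1-\tau)Nt}.\tag{13}$$

We claim that

$$\Pr(\chi_i=0,\text{ no success in blocks }i,\dots,j)\le c\varrho_2^{-2N(j-i+1)}.\tag{14}$$

Split the event according to the last block $j_0<i$ containing an acknowledgment, with $j_0=0$ if there is none. Consider the generator started after $j_0$ and run for $t=j-j_0$ blocks. Let $S'$ count its attempts in blocks $i,\dots,j$. Given its inputs and coins, the probability of no acknowledgment in blocks $j_0+1,\dots,i-1$ and no success in blocks $i,\dots,j$ is $b^Sz^{S'}$. If $\chi_i=0$, Lemma 3 gives

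$$z^{S'}\le z^{\tau S'}\le e^{\tau Y_t}\varrho_2^{-2N(j-i+1)}.$$

For $\alpha>0$, the bound (13) is summable over $j_0$. For $\alpha=0$, only $j_0=0$ occurs. This proves (14).

Let $\mathcal E_{t,k}$ be the event that $\Xi_t\ne0$ and there is no success in slots $t,\dots,k$. If $t$ lies in block $i$, this event implies $\chi_{i+1}=0$ or $\chi_{i+2}=0$. Applying (14) up to block $\lfloor k/N\rfloor$, and enlarging $c$ to cover $k-t\le3N$, gives $\Pr(\mathcal E_{t,k})\le c\varrho_2^{-2(k-t)}$.

The controller's error in the fast component is

$$X_k-M^{k-s}Z_s=X_k-Z_k+\sum_{t=1}^kM^{k-t}\Xi_t\mathbf 1_{\mathcal E_{t,k}} .$$

Since $|\Xi_t|\le(1+\|M\|)\Delta+|\nu_t^f|$, every moment of $\Xi_t$ is bounded in $t$. For small $\varepsilon>0$, Hölder's inequality gives

$$\|\Xi_t\mathbf 1_{\mathcal E_{t,k}}\|_{L^2}\le c\Pr(\mathcal E_{t,k})^{1/2-\varepsilon}.$$

Choosing $\varepsilon$ with $\varrho_2^{1-2\varepsilon}>\varrho$ shows that the fast error is bounded in $L^2$.

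The remaining component of the error is that of $\sum_{t\le k}A^{k-t}\nu_t\mathbf 1\{\sigma_t=\dots=\sigma_k=0\}$. These events have probability $(1-pq)^{k-t+1}$, and the eigenvalues concerned satisfy $(1-pq)|\lambda|^2<1$. The same Hölder argument applies.

Thus the controller's estimate $\tilde x_k$ has bounded mean square error. Since

$$x_{k+1}=(A+BK)x_k+BK(\tilde x_k-x_k)+w_k,$$

both $x_k$ and $u_k$ are bounded in $L^2$. ∎

### F. Proof of Theorem 3

Choose a surjective real matrix $\Pi$ with $\Pi A=M\Pi$, where $M$ now has exactly the eigenvalues of $A$ of modulus at least $\mu$. Then $|\det M|=e^{h_\mu}$, and $\mu^t\|M^{-t}\|$ grows at most polynomially. In this proof,

$$X_0=\Pi x_0,\qquad X_{t+1}=MX_t+\Pi w_t,\qquad \Sigma=\Pi W\Pi^\top\succ0 .$$

*Step 1: Duality.* Let $D(r)$ be the relative entropy of $\mathsf B(r)$ with respect to $\mathsf B(p)$. For $\tau,r,r'\in[0,1]$, put $\bar D=\tau D(r)+(1-\tau)D(r')$ and

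$$\begin{aligned}
\varphi_0&=\tau h_\mu-\bar D,\\
\varphi_1&=-\bar D+\big(\tau r+(1-\tau)r'\big)\ln b+(1-\tau)(2\ln\mu+r'\ln z),\\
\varphi_2&=\varphi_1+\tau(2\ln\mu+r\ln z).
\end{aligned}$$

These are continuous concave functions of $(\tau,\tau r,(1-\tau)r')$ on a compact convex set. We have $\max_r\{rt-D(r)\}=\ln(1-p+pe^t)$. Hence the maximum of

$$(1-\gamma)\varphi_0+(\gamma-\theta)\varphi_1+\theta\varphi_2$$

is the maximum appearing in (3). As $0\le\theta\le\gamma\le1$ varies, the three weights range over the simplex. The minimax theorem for continuous concave-convex functions on compact convex sets [15] gives

$$\max\min_i\varphi_i=\Psi_\alpha(\mu,h_\mu)>0 .$$

By continuity, fix $\tau,r,r'\in(0,1)$ with all $\varphi_i>0$. Put $\varphi=\min\{\varphi_1,\varphi_2\}$.

*Step 2: An attempt pattern forced by tunability.* Fix a large $k$ and let $L=\lfloor\tau k\rfloor$. Define

$$\mathcal E=\big\{|S_t-r\min(t,L)-r'(t-L)^+|\le k^{2/3}\text{ for all }t\le k\big\}.$$

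Suppose that the attempts were independent with probability $r$ in the first $L$ slots and $r'$ afterwards. Then Kolmogorov's maximal inequality would give $\mathcal E$ a probability tending to one. On $\mathcal E$, the likelihood ratio of the true law of $\omega$ to that law is $e^{-k\bar D+o(k)}$. Hence $\Pr(\mathcal E)=e^{-k\bar D+o(k)}$.

On $\mathcal E$, uniformly in $0\le s\le L$,

$$b^{S_k}z^{S_k-S_s}\mu^{2(k-s)}\ge e^{k(\varphi+\bar D)-o(k)}.\tag{15}$$

Indeed, up to $o(k)$, the logarithm of the left side is affine in $s$, with endpoint values $k(\varphi_2+\bar D)$ and $k(\varphi_1+\bar D)$.

*Step 3: The controller's possible predictions.* Given the primitive variables, no acknowledgment arrives up to slot $k$ with probability $b^{S_k}$. On that event, the successes are distributed as $\omega_t\zeta_t$, where the $\zeta_t\sim\mathsf B(1-z)$ are independent coins.

Let $\mathcal F_s$ be generated by all seeds, $x_0$, $w_{0:s-1}$, $v_{1:s}$ and $\zeta_{1:s}$. Run the controller with successes $\omega_t\zeta_t$ for $t\le s$ and none afterwards. All its inputs are then $\mathcal F_s$-measurable, even if packets carry all past sensor data. In this run,

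$$\Pi x_k=X_k-M^{k-s}\xi_s$$

for an $\mathcal F_s$-measurable vector $\xi_s$. Restricting to no acknowledgment up to $k$ and no success in slots $s+1,\dots,k$, we obtain

$$\mathsf E|\Pi x_k|^2\ge\mathsf E\big[b^{S_k}z^{S_k-S_s}|X_k-M^{k-s}\xi_s|^2\big],\qquad0\le s\le L.\tag{16}$$

*Step 4: These predictions are rarely all accurate.* Let

$$\mathcal E'=\big\{|M^{s-k}X_k-\xi_s|\le k^{-2}\text{ for }0\le s\le L\big\}.$$

On $\mathcal E'$, we have $|\xi_s-M\xi_{s-1}|\le(1+\|M\|)k^{-2}$ for $1\le s\le L$. Put $e_s=M(\xi_s-M\xi_{s-1})$ when $1\le s\le L$ and this bound holds, and $e_s=0$ otherwise. Then $e_s$ is $\mathcal F_s$-measurable, $|e_s|\le ck^{-2}$, and $w_s$ is independent of $\mathcal F_s$.

Define a probability measure $\widetilde\Pr$ by the density

$$\exp\sum_{s<k}\Big(e_s^\top\Sigma^{-1}\Pi w_s-\tfrac12e_s^\top\Sigma^{-1}e_s\Big).$$

Under $\widetilde\Pr$, the vectors $\tilde w_s=\Pi w_s-e_s$ are i.i.d. $\mathsf N(0,\Sigma)$ and independent of $\mathcal F_0$. On $\mathcal E'$, telescoping gives

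$$M^{L-k}X_k-\xi_L=M^L\Big(X_0-\xi_0+\sum_{s<k}M^{-s-1}\tilde w_s\Big).$$

Under $\widetilde\Pr$, the vector in parentheses has a density bounded uniformly in $k$, because it contains the independent summand $M^{-1}\tilde w_0$. On $\mathcal E'$, it lies in the image of the unit ball under $M^{-L}$. Thus $\widetilde\Pr(\mathcal E')\le ce^{-Lh_\mu}$.

Under $\Pr$, the sum $\sum_se_s^\top\Sigma^{-1}\Pi w_s$ has conditionally centered Gaussian increments, with total conditional variance at most $ck^{-3}$. It is below $-1$ with probability at most $e^{-k^3/c}$. Otherwise the density is at least $e^{-2}$ for large $k$. Hence

$$\Pr(\mathcal E')\le ce^{-Lh_\mu}+e^{-k^3/c}.$$

*Step 5: Conclusion.* Since $\varphi_0>0$, we have $\Pr(\mathcal E')=o(\Pr(\mathcal E))$. Outside $\mathcal E'$, some $s\le L$ satisfies

$$|X_k-M^{k-s}\xi_s|\ge\frac{k^{-2}}{\|M^{s-k}\|}\ge\mu^{k-s}e^{-o(k)} .$$

Summing (16) over $s$ and using (15) on $\mathcal E\setminus\mathcal E'$ yields

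$$(L+1)\,\mathsf E|\Pi x_k|^2\ge e^{k\varphi-o(k)} .$$

As $\varphi>0$, the theorem follows. ∎

### G. Proof of Corollary 1

Here $h=h_\varrho=d\ln\varrho$ and $bz=1-q$. If $\varrho<\varrho_\alpha^*$, some pair $(\gamma,\theta)$ makes both terms in (3) negative. If $\varrho>\varrho_\alpha^*$, every pair with $\gamma>0$ makes one term positive, and $\gamma=0$ gives the value $h>0$. Compactness then gives $\Psi_\alpha>0$. Theorems 2 and 3 apply.

*Item 1.* The function $\Psi_\alpha(\mu,d\ln\mu)$ is continuous in $(\alpha,\mu)$ and changes sign strictly at $\mu=\varrho_\alpha^*$. So $\varrho_\alpha^*$ is continuous. It is nondecreasing because $b^\gamma z^\theta=b^{\gamma-\theta}(1-q)^\theta$ is nonincreasing in $\alpha$.

For $\alpha=0$, $\Lambda_\mu(\gamma,\theta)$ depends only on $\theta$ and is strictly convex. At $\mu=(1-pq)^{-1/2}$, it vanishes at $\theta=0$ and $\theta=1$, and is negative in between. Taking $\theta=1/2$ and $\gamma<1$ close to $1$ gives $\Psi_0(\mu,d\ln\mu)<0$. Hence $\varrho_0^*>\mu$.

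*Item 2.* The function $\Lambda$ is strictly convex, with $\Lambda(0)=0\le\Lambda(1)$. So it is negative on $(0,\kappa)$ and positive on $(\kappa,1]$, and its minimum is attained in $[0,\kappa]$. It follows that $\Psi_0$ has the sign of $-I+(1-\kappa)h$.

*Item 3.* Now $z=1$ and $b=1-q$, so $\theta=0$ is optimal in (8). The two fractions share a numerator that is increasing and concave in $\gamma$ and vanishes at $0$. The first fraction therefore decreases in $\gamma$, and the second increases. They meet at $\gamma=d/(d+2)$. ∎
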